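# Flow-Level Stability of Conjecture-Based Random Access and of Coupled Queues Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjecture-based learning lets the nodes of a random access network choose their transmission probabilities from local observations. It was introduced for saturated nodes. This paper asks which belief parameters keep the queues stable when some nodes receive random traffic. We use the flow-level model, in which files arrive as Poisson processes, have exponential sizes, and are served at the equilibrium throughputs of the active nodes. We construct one fixed network, with a directed interference graph and both saturated and buffered nodes, for which no algorithm can decide from the rational belief parameters whether the queues are positive recurrent. This holds although the equilibrium of every active set is unique and learning converges to it globally.

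The result follows from a general theorem: stability is undecidable for a fixed number of parallel queues with Poisson arrivals and exponential services, whose nonnegative rational service rates depend only on which queues are empty. The same is true for nearest-neighbor random walks in an orthant of fixed dimension, whose rates depend only on the current face and are all positive. Earlier undecidability proofs for queues keep exact counters, whereas here every queue is exposed to noise. The constructions use exact relations among the rates, and we make no claim about generic parameters.

## I. Introduction

Wireless nodes that share a channel serve their queues at rates that depend on one another. When the nodes also adapt their behavior to what they observe, the designer has to answer two questions. One is whether the adaptation settles. The other is whether the resulting throughputs can carry the offered traffic.

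Su and van der Schaar [1] addressed the first question. In their model, each node believes that its chance of finding a clear channel falls linearly with its own transmission probability, and it optimizes against this belief. They showed that the belief slopes select the operating point, and they gave sufficient conditions for convergence in single-cell and ad-hoc networks. All their nodes are saturated, and they suggest in a footnote that the analysis extends to finite arrival rates. The basic task of such an extension is to identify the slopes for which the queues are stable.

This task belongs to the long-studied stability problem for interacting queues [2]–[7]. Criteria are known in low dimensions and under monotonicity assumptions. Undecidability theorems are also known [8]–[10], but their constructions compute deterministically. They leave open whether independent random arrivals at every queue destroy the computation and make stability decidable. We show that they do not.

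The paper makes two contributions. First, we consider parallel queues with independent Poisson arrivals and exponential services. The service rates are nonnegative rationals that depend only on the set of nonempty queues, so the system has no routing, no timers and no memory besides the queue lengths. We prove that positive recurrence is undecidable for a fixed number of such queues. It remains undecidable under the promise that the system is either positive recurrent or grows linearly with positive probability. The proof also covers nearest-neighbor random walks in an orthant with face-dependent rates, in which every admissible step has a positive rate.

Second, we realize these queues in the flow-level version of the model of [1]. One directed interference graph, with saturated and buffered nodes, and one set of traffic parameters suffice. Only the belief slopes vary. Hence the stabilizing slopes admit no effective characterization, even when convergence of the learning process is guaranteed.

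Section II describes the model and reviews earlier results. Section III proves the theorem on coupled queues. Section IV extends it to random access networks and to random walks, and Section V concludes.

## II. System Description and Queue Stability

### A. System Model of Non-Saturated Networks

Let $\mathcal K$ be a finite set of nodes, and let $I_k\subseteq\mathcal K\setminus\{k\}$ be the set of nodes that interfere with node $k$. As in the ad-hoc model of [1], interference need not be mutual. If node $i$ transmits with probability $p_i$, the contention signal and the throughput of node $k$ are

$$
s_k=\prod_{i\in I_k}(1-p_i),\qquad u_k=p_ks_k .
$$

An inactive node has $p_k=0$. An active node chooses $p_k$ in $P_k=[P_k^{\min},1]$; such lower limits are allowed in [1]. It believes that moving from $p_k$ to $p$ would change its signal to $s_k-a_k(p-p_k)$, where $a_k>0$ is its belief slope. The best response to this belief is

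$$
p_k\leftarrow\Big[\frac{p_k}{2}+\frac{s_k}{2a_k}\Big]_{P_k},\tag{1}
$$

where $[\cdot]_{P_k}$ denotes projection onto $P_k$. A *conjectural equilibrium* (CE) is a fixed point of (1). Equivalently, every active node satisfies

$$
p_k=[s_k/a_k]_{P_k}.\tag{2}
$$

The nodes of a subset $\mathcal B\subseteq\mathcal K$ are *buffered*. They receive files according to independent Poisson processes of rate 1, and the file sizes are independent exponential variables of mean $\sigma$. A buffered node is active when its number $Q_k$ of files is positive. The other nodes are saturated and always active.

**Definition 1.** A network is *well posed* if, for every set $S\subseteq\mathcal B$ of active buffered nodes, the CE $\mathbf p(S)$ is unique and (1) converges to it from every initial point.

For a well-posed network we adopt the usual flow-level assumption that adaptation is instantaneous on the time scale of file transfers. Node $k\in S$ then completes files at rate $u_k(\mathbf p(S))/\sigma$.

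### B. Coupled Queues

The flow-level model is a special case of the following one.

**Definition 2.** A system of $K$ *coupled queues* is a continuous-time Markov chain $Q(t)$ on $\mathbb Z_+^K$. Each coordinate increases by one at rate 1. When the set of positive coordinates is $S$, coordinate $k\in S$ decreases by one at rate $\mu_k(S)\ge0$.

We write $|\cdot|$ for the $\ell_1$ norm of a vector and for the length of a word.

**Definition 3.** An irreducible chain is *stable* if it is positive recurrent. It is *divergent* if $\liminf_{t\to\infty}|Q(t)|/t>0$ with positive probability.

By irreducibility, divergence does not depend on the initial state, and it implies transience.

### C. Existing Results

Two coupled queues were analyzed by Fayolle and Iasnogorodski [2], and the classification of low-dimensional random walks in an orthant is developed in [3]. In higher dimensions, stability conditions have been obtained by stochastic comparison for buffered ALOHA [4] and for coupled queues with monotone service rates [5]. An asymptotically exact condition for large ALOHA systems is given in [6]. Other access rules need not be monotone, and their behavior need not be bounded by that of the saturated system [7].

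The closest results to ours are due to Gamarnik [8] and to Gamarnik and Katz [9], [10]. The first proves undecidability for homogeneous walks in an orthant, by simulating a counter machine with deterministic transitions. The second treats priority networks with deterministic interarrival and service times and with both finite and infinite buffers. The third treats the deterministic Skorokhod problem from a given initial state.

Our construction uses several known ideas. The recursion in Section III-A follows Hooper [11]. The encoding of stacks as real numbers is standard [12], and Blondel, Bournez, Koiran and Tsitsiklis [13] combined it with Hooper's theorem to study the stability of piecewise linear maps. Molecular computation uses both transfers that are enabled by the absence of other material [14] and piecewise linear computations that do not depend on reaction speeds [15]. What is needed beyond these ideas is a way to compute with service rates alone, to survive the arrival noise forever, and to remove the accumulated noise when the computation stops.

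## III. Computation with Noisy Queues

Fix a two-counter machine $\mathcal U$ for which it is undecidable, given $\omega\in\mathbb N$, whether $\mathcal U$ halts when started with counters $(\omega,0)$ [16]. We convert $\omega$ first into a stack machine, then into a piecewise linear map, and finally into coupled queues.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\omega$ and need not be computable. They never depend on time or on the initial queue lengths.

### A. A Machine That Stops from Every Configuration

Random arrivals can put the queues in any state. We therefore need a machine whose behavior is controlled from every configuration.

A *stack machine* has $h$ stacks over a finite alphabet $\Sigma$ and finitely many rules. Rule $r$ applies if stack $i$ begins with a word $\alpha_{ri}$ for every $i$, and it replaces these prefixes by words $\beta_{ri}$. At most one rule applies to any configuration, and the machine stops if none does. Stacks may hold finite or infinite words. A finite control can be stored as the top symbol of one stack.

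**Lemma 1.** From $\omega$ one can compute a stack machine, with $h$, $\Sigma$ and the number of rules independent of $\omega$, such that:

1. If $\mathcal U$ halts on $\omega$, there is an $N$ such that no configuration admits $N$ steps.
2. Otherwise, some configuration of finite words has an infinite run.

*Proof:* Represent $\mathcal U$ on three stacks. One holds its state, and the other two hold its counters as words $1^n\#$. We use four instructions.

- *Open* pushes the initial configuration of $\mathcal U$ onto these three stacks.
- *Close* pops exactly the words that Open pushes.
- *Step* applies a rule of $\mathcal U$ and records it on a history stack.
- *Undo* pops a rule from the history stack and reverses it.

An instruction that cannot be executed stops the machine. Only the words in Open and Close depend on $\omega$. The program uses two further stacks, $A$ and $B$.

> **Procedure** Run$(A,B)$
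> 1. Push $\#$ on $B$. Open.
> 2. While the top of $A$ is 1: pop $A$; call Run$(B,A)$; push 1 on $B$; Step.
> 3. While the top of $B$ is 1: pop $B$; call Run$(B,A)$; push 1 on $A$; Undo.
> 4. Close. Pop $\#$ from $B$. Return.
>
> **Procedure** Main$(A,B)$
>
> Repeat forever: call Run$(A,B)$; push 1 on $A$.

A separate stack holds return addresses. Depending on the address, a return from Run$(A,B)$ resumes Run$(B,A)$ after the call in line 2, or Run$(B,A)$ after the call in line 3, or Main$(A,B)$ after its call.

Let $T\le\infty$ be the number of steps that $\mathcal U$ makes. The *budget* of a call is the number of consecutive 1's on top of its first stack when it begins. A call with finite budget $n\le T$ returns, after a time that depends only on $n$, and restores all stacks. This follows by induction, because its own calls have budgets $0,\dots,n-1$ and then $n-1,\dots,0$. If $T=\infty$, Main therefore runs forever from $A=B=\#$. This proves part 2.

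Now let $T<\infty$. A call with budget above $T$, possibly infinite, stops the machine within a bounded time, since its $(T+1)$st Step fails. Start from an arbitrary configuration. Every call begun during the run lasts a bounded time. Outside these calls, the run consists of the procedure instance that was initially in progress, followed by the instances to which it successively returns.

In line 2 and in Main, the budgets of successive calls increase by one. In line 3 they decrease by one. Each loop thus completes at most $T+1$ calls, and each instance lasts a bounded time.

It remains to bound the number of instances. Suppose that one returns with $n$ consecutive 1's on top of its first stack. If the next instance is Main, it never returns. Otherwise it finds these 1's on its second stack and pushes one more 1 on one of its two stacks. Before returning, it moves all the 1's on top of its second stack to its first. So it can only return with at least $n+1$ of them. Moreover, if $n\ge T+2$, its line 3 makes a call with budget above $T$, and it cannot return at all. Hence at most $T+3$ instances return. ■

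### B. A Piecewise Linear Map That Outgrows Noise

A *layer* is a map between nonnegative orthants of the form

$$
F(x)=\int_0^\infty w(\{i:x_i>\rho\})\,d\rho ,\tag{3}
$$

where $w$ assigns a nonnegative rational vector to each set of coordinates and $w(\emptyset)=0$. This is the Lovász extension of $w$ [17]. Layers are Lipschitz and vanish at 0.

**Lemma 2.** From $\omega$ one can compute a number $\Lambda\ge8$ and layers $F_0,\dots,F_{D-1}$ whose composition $G=F_{D-1}\circ\dots\circ F_0$ maps $\mathbb R_+^{h+2}$ to itself. The number $D\ge3$ and all dimensions are independent of $\omega$. Moreover:

1. If $\mathcal U$ halts on $\omega$, then $G^{N+1}\equiv0$.
2. Otherwise there is a vector $\zeta$ with the following property. For every $C_0$ and all sufficiently large $n$, every finite nonnegative sequence with
$$
\xi^0=\lfloor n\zeta\rfloor,\qquad |\xi^{\nu+1}-G(\xi^\nu)|\le C_0(n\Lambda^\nu)^{2/3}\quad(0\le\nu<l)
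$$
satisfies $\tfrac12n\Lambda^l\le|\xi^l|\le2(h+5)n\Lambda^l$.

*Proof:* Put $b=|\Sigma|+2\ge4$ and identify $\Sigma$ with the digits $1,\dots,b-2$. The code of a word $\alpha$ is $\langle\alpha\rangle=\sum_j\alpha_jb^{-j}$. Let $\ell$ be the greatest length of a word in a rule, and put $\Lambda=8b^{3\ell}$.

Write a point of $\mathbb R_+^{h+2}$ as $(f,U,X_1,\dots,X_h)$. The ratio $X_i/U$ represents stack $i$, and $f$ records whether the computation is still valid. For each rule $r$, define

$$
\begin{aligned}
g_r&=\min_i\min\big\{X_i-\langle\alpha_{ri}\rangle U,\ (\langle\alpha_{ri}\rangle+b^{-|\alpha_{ri}|})U-X_i\big\},\\
\theta_r&=\min\{f,\ b^{\ell+2}g_r^+\},\\
Y_{ri}&=\langle\beta_{ri}\rangle U+b^{|\alpha_{ri}|-|\beta_{ri}|}\big(X_i-\langle\alpha_{ri}\rangle U\big).
\end{aligned}
$$

Let $G(f,U,X)=(f',U',X')$, where

$$
f'=3\Lambda\sum_r\min\{U,(\theta_r-U)^+\},\qquad
U'=\Lambda\sum_r\min\{U,\theta_r\},\qquad
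X_i'=\Lambda\sum_r\min\{Y_{ri}^+,\theta_r\}.
$$

Since $\min\{x,x'\}=(x-(x-x')^+)^+$ for $x,x'\ge0$, the map $G$ is computed by a circuit of fixed shape with gates $\lambda x_i+\lambda'x_k$, where $\lambda,\lambda'\ge0$, and $(x_i-x_k)^+$. These gates have the form (3), with $w(E)=\lambda\mathbf 1_{\{i\in E\}}+\lambda'\mathbf 1_{\{k\in E\}}$ and $w(E)=\mathbf 1_{\{i\in E,\,k\notin E\}}$, respectively. Inserting identity gates arranges the circuit into layers.

Suppose that $g_r>0$. Then $U>0$, and every base-$b$ expansion of $X_i/U$ begins with $\alpha_{ri}$. Replacing this prefix by $\beta_{ri}$ gives an expansion of $Y_{ri}/U\in(0,1)$. In particular, at most one rule has $g_r>0$. If $f'>0$, that rule has $\theta_r>U$, and so

$$
U'=\Lambda U,\qquad X_i'=\Lambda Y_{ri}.\tag{4}
$$

Thus $f'>0$ implies that $G$ performs one step of the machine. On the other hand, $G$ vanishes when $f=0$. A point with $G^{N+1}\neq0$ would therefore give $N$ steps on some digit strings. The digits $0$ and $b-1$ are never read in these steps and can be replaced by $\#$. This contradicts Lemma 1 and proves part 1.

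For part 2, take the infinite run of Lemma 1 and pad each stack with infinitely many symbols $\#$. Let $\chi^\nu$ be the vector of codes after $\nu$ steps, and put $\zeta=(3,1,\chi^0)$. Write $\xi^\nu=(f^\nu,U^\nu,X^\nu)$. We show by induction that

$$
\Big|\frac{U^\nu}{n\Lambda^\nu}-1\Big|\le\frac12,\qquad
\Big|\frac{f^\nu}{U^\nu}-3\Big|\le1,\qquad
\Big|\frac{X_i^\nu}{U^\nu}-\chi_i^\nu\Big|\le\frac{b^{-\ell-1}}2 .\tag{5}
$$

These inequalities imply the stated bounds on $|\xi^l|$. At $\nu=0$, their left sides are $O(1/n)$.

Let $r$ be the rule used at step $\nu$. All digits of $\chi_i^\nu$ lie between 1 and $b-2$, so $\chi_i^\nu$ is at distance at least $b^{-\ell-1}$ from both $\langle\alpha_{ri}\rangle$ and $\langle\alpha_{ri}\rangle+b^{-|\alpha_{ri}|}$. Hence (5) gives $\theta_r\ge2U^\nu$, so that (4) holds and $f'=3U'$. The perturbation then changes each of the three ratios in (5) by at most $C(n\Lambda^\nu)^{-1/3}$.

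The errors in the first ratio add up, and the second ratio is reset at each step. An error in the third ratio is multiplied by $b^{|\alpha_{ri}|-|\beta_{ri}|}$ at each later step. The product of these factors is $b$ raised to the net decrease in the length of the unpadded stack. After $\nu+1$ steps this length is at most $C+\ell\nu$, so the product never exceeds $Cb^{\ell\nu}$. All three accumulated errors are therefore at most

$$
C\sum_{\nu\ge0}b^{\ell\nu}(n\Lambda^\nu)^{-1/3}=Cn^{-1/3}\sum_{\nu\ge0}2^{-\nu}.
$$

For large $n$, this closes the induction. ■

**Remark 1.** Queues of size $n$ fluctuate by about $\sqrt n$ over a time of order $n$, so their ratios hold a number of reliable digits proportional to $\log n$. The factor $\Lambda$ creates reliable digits faster than the stacks can use them.

### C. The Service Rule

We arrange *registers* in $D$ *banks*, indexed modulo $D$. Bank $j$ has one register for each input coordinate of $F_j$. Let $d$ be the total number of registers.

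Register $i$ consists of a plus queue and a minus queue, of lengths $Q_i^+$ and $Q_i^-$. Put

$$
y_i=Q_i^+-Q_i^-,\qquad x_i=\max\{y_i,0\},\qquad z_i=\max\{-y_i,0\},\qquad W_i=\min\{Q_i^+,Q_i^-\}.
$$

We call $x_i$ the *content* of the register and $z_i$ its *deficit*. The register is *masked* if $W_i>0$. If it is not masked, the sign of $y_i$ can be read from the set of nonempty queues.

Write $x_{[j]}$ for the contents of bank $j$, and call the bank *occupied* if $x_{[j]}\ne0$. Every state has one of the following modes, and the mode determines a vector $v\in\mathbb R^d$.

- **Reset.** No bank is occupied. Put $v_i=\mathbf 1_{\{y_i<0\}}$ for all $i$.
- **Transfer $j$.** The set of occupied banks is $\{j\}$ or $\{j,j+1\}$. Let $E$ be the set of registers of bank $j$ with positive content. Put $v=-1$ on $E$, $v=w_j(E)$ on bank $j+1$, and $v=0$ elsewhere. Here $w_j$ is the set function of $F_j$.
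- **Purge.** In all other states, put $v_i=-\mathbf 1_{\{y_i>0\}}$ for all $i$.

A state in reset or purge mode is *ready* if no register is masked. A state in transfer mode $j$ is *ready* if the masked registers are exactly those of bank $j+1$. Neither the definition of transfer mode $j$ nor its vector $v$ depends on the signs in bank $j+1$. Hence the set of nonempty queues determines whether the state is ready and, if it is, the vector $v$.

Choose a rational $\eta\in(0,1]$ such that all entries of all $\eta w_j$ are at most 1. The service rates are as follows.

- In a masked register, the plus queue has rate $4d$ and the minus queue has rate $4d+\eta v_i\mathbf 1_{\rm ready}$.
- In an unmasked register, the nonempty queue, if there is one, has rate $\eta|v_i|\mathbf 1_{\rm ready}$.

This defines $2d$ coupled queues with computable rational rates in $[0,4d+1]$. In every state, the drift of $y$ is exactly $\eta v\mathbf 1_{\rm ready}$.

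From any state, the following transitions have positive rates: one arrival at every minus queue, and then the departure of all jobs in the plus queues. We call this the *reset path*. It ends in a ready state in reset mode, where every nonempty minus queue is served. The empty state can therefore be reached from every state, and the chain is irreducible.

Let $R(t)$ be $\eta$ times the time spent in ready states up to $t$, and let $R_0(t)$ be the part of $R(t)$ accumulated in reset mode. Then

$$
y(t)=y(0)+\int_0^tv\,dR+M(t),
$$

where $M$ is a martingale.

**Lemma 3.** There is a nondecreasing process $\epsilon(t)\ge1+|M(t)|$ with $\mathbb E\,\epsilon(t)^2\le C(1+t)$ such that, for all $s\le t$ and all $i$,

$$
R(t)\ge ct-C\big(|W(0)|+\epsilon(t)\big),\tag{6}
$$

$$
W_i(t)\le(W_i(0)-t)^++2\epsilon(t),\tag{7}
$$

$$
z_i(t)\le\big(z_i(s)-R_0(t)+R_0(s)\big)^++2\epsilon(t).\tag{8}
$$

*Proof:* Define

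$$
\phi(q)=\mathbb E_q\int_0^\infty e^{-t}\,\mathbf 1_{\rm ready}(Q(t))\,dt\in[0,1].
$$

The generator $\mathcal L$ satisfies $\mathcal L\phi=\phi-\mathbf 1_{\rm ready}$. Let $\epsilon(t)$ be 1 plus the sum of the running maxima of the absolute values of the Dynkin martingales of $\phi$, of all $y_i$ and of all $W_i$. Their jumps and jump rates are bounded, so Doob's inequality gives the moment bound.

The variable $W_i$ increases at rate at most 2. While positive, it decreases at rate at least $4d$. Since $W_i(t)\ge0$, register $i$ is masked for a time of at most $(W_i(0)+2t+\epsilon(t))/(4d)$. Thus the time with no masked register is at least $t/2-|W(0)|-\epsilon(t)$.

A state with no masked register is either ready, or it is in some transfer mode $j$ and becomes ready after one arrival at each queue of bank $j+1$. Hence $\phi\ge c$ on these states. Dynkin's formula gives $\int_0^t\mathbf 1_{\rm ready}\ge\int_0^t\phi-\epsilon(t)$, and (6) follows.

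While $y_i<0$, its drift is nonnegative, and it equals $\eta$ in ready reset states. If $z_i>0$ throughout $[s,t]$, this gives (8). Otherwise either $z_i(t)=0$, or the same argument applies from the last time at which $z_i$ jumped from 0 to 1. The proof of (7) is the same, because $W_i$ has drift at most $-1$ while it is positive. ■

Define the nondecreasing error

$$
e(t)=\sup_{t',t''\le t}\big|(M+z)(t')-(M+z)(t'')\big|.
$$

Since $x=y+z$, we have

$$
\Big|x(t)-x(s)-\int_s^tv\,dR\Big|\le e(t)\qquad(s\le t).\tag{9}
$$

By (8), every value of $z_i$ on $[0,t]$ lies between $z_i(t)-2\epsilon(t)$ and $z_i(0)+2\epsilon(t)$. Therefore

$$
e(t)\le|z(0)|-|z(t)|+C\epsilon(t).\tag{10}
$$

Thus any error beyond the martingale fluctuations is paid for by a decrease of the deficits.

### D. Transfers between Banks

The next two lemmas hold on every sample path. During a transfer from bank $j$, the banks other than $j$ and $j+1$ are called *bystanders*.

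**Lemma 4.** Suppose that bank $j$ is occupied throughout $[s,t)$. Let $\delta$ be $e(t)$ plus the total content of the bystanders at time $s$. Over $[s,t]$, the total content of any set of bystanders grows by at most $e(t)$, and

$$
R(t)-R(s)\le|x_{[j]}(s)|+C\delta .
$$

If bank $j$ is unoccupied at time $t$, then also

$$
\big|x_{[j+1]}(t)-x_{[j+1]}(s)-F_j(x_{[j]}(s))\big|\le C\delta .
$$

*Proof:* The only possible modes are transfer $j$, transfer $j-1$ and purge. In all three, $v\le0$ on the bystanders, so (9) gives the first claim. In the last two modes, $v=-1$ on at least one bystander register. These two modes therefore contribute at most $\delta$ to $R(t)-R(s)$.

Use the part of $R$ accumulated in transfer mode $j$ since time $s$ as a time parameter $\rho\in[0,\bar\rho]$. For a register $i$ of bank $j$, let $E_i$ be the set of parameter values at which $x_i>0$. By (9), throughout $[s,t]$,

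$$
x_i=x_i(s)-\operatorname{Leb}(E_i\cap[0,\rho])+O(\delta).
$$

Hence $\operatorname{Leb}(E_i)\le x_i(s)+C\delta$, and $E_i$ contains every $\rho\le\bar\rho$ that is below $x_i(s)-C\delta$. The sets $E_i$ cover $[0,\bar\rho]$ up to a null set, which gives the bound on $R$.

If the bank is unoccupied at time $t$, then $\bar\rho\ge\operatorname{Leb}(E_i)\ge x_i(s)-C\delta$. So $E_i$ differs from $[0,x_i(s))$ by a set of measure $O(\delta)$. Up to $O(\delta)$, bank $j+1$ gains $\int_0^{\bar\rho}w_j(\{i:\rho\in E_i\})\,d\rho$. By (3), this equals $F_j(x_{[j]}(s))+O(\delta)$. ■

**Lemma 5.** Suppose that at time $t_0$ the total content outside bank $j$ is at most $e(t_0)$. Let $t_{\nu+1}$ be the first time, not before $t_\nu$, at which bank $j+\nu$ is unoccupied. Put $\xi_\nu=x_{[j+\nu]}(t_\nu)$. For finite $t\in[t_\nu,t_{\nu+1}]$,

$$
R(t)-R(t_\nu)\le|\xi_\nu|+Ce(t),\qquad |x(t)|\le C\big(|\xi_\nu|+e(t)\big).\tag{11}
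$$

If $t_{\nu+1}<\infty$, then

$$
|\xi_{\nu+1}-F_{j+\nu}(\xi_\nu)|\le Ce(t_{\nu+1}).\tag{12}
$$

The constants do not depend on $\nu$.

*Proof:* At time $t_\nu$, each bank other than $j+\nu$ has been a bystander for fewer than $D$ transfers, either since time $t_0$ or since the end of its own transfer. By Lemma 4, its content is at most $De(t_\nu)$. Lemma 4 now applies with $\delta\le Ce(t)$, and it gives (12) and the first bound in (11). The second bound follows from the first and (9). ■

### E. Stability and Divergence

#### 1) The halting case

We use the state-dependent form of Foster's criterion [18]. Suppose that an irreducible nearest-neighbor chain with bounded rates has a function $\Psi\ge0$ and times $t(q)\ge1$ such that

$$
\mathbb E_q\Psi(Q(t(q)))-\Psi(q)\le-c\,t(q)
$$

outside a finite set. Then the mean time to reach that set is at most $\Psi(q)/c$, and the chain is positive recurrent.

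**Theorem 6.** If $\mathcal U$ halts on $\omega$, the queues of Section III-C are stable.

*Proof:* We first show that the contents disappear, and then that the deficits do.

*Step 1.* There is a constant $C_1\ge1$ such that, whenever $x\neq0$ throughout $[s,t]$,

$$
|x(t)|\le C_1\big(|x(s)|+e(t)\big),\tag{13}
$$

$$
|x(t)|\le C_1e(t)\quad\text{if }R(t)-R(s)\ge C_1|x(s)|.\tag{14}
$$

To see this, write $e=e(t)$ and follow the path from time $s$ up to time $t$. During an initial period in purge mode, (9) bounds both the content and the increase of $R$ by $|x(s)|+e$. This period ends in some transfer mode $j$, with unoccupied bystanders. Lemma 4 applies until bank $j$ is unoccupied. At that time the hypothesis of Lemma 5 holds for bank $j+1$.

By Lemma 2, any $(N+2)D$ consecutive layers compose to zero. The layers are Lipschitz, so (12) gives $|\xi_\nu|\le Ce$ for all $\nu\ge(N+2)D$ with $t_\nu\le t$. From the first such time on, (11) gives $|x|\le Ce$. Before it, both $|x|$ and the increase of $R$ are at most $C'(|x(s)|+e)$ for some constant $C'$. If $t$ falls in this earlier period and $R(t)-R(s)\ge2C'|x(s)|$, then $|x(s)|\le e$. This proves (13) and (14).

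*Step 2.* Note that $|Q^+|=|x|+|W|$. Put $n=|Q^+(0)|$ and $\Phi=|Q^+|+C_1|z|$. There is a constant $C_2\ge1$ such that

$$
\Phi(Q(t))\le C_1|z(0)|+C\epsilon(t)\qquad\text{for all }t\ge C_2n.\tag{15}
$$

By (7) and (10), it suffices to show that $|x(t)|\le C_1e(t)+C\epsilon(t)$. This is trivial if $x(t)=0$. If $x$ vanishes earlier in $[0,t]$, apply (13) from the last jump out of $x=0$, where $|x(s)|=1$. Otherwise take $s=0$. If $R(t)\ge C_1n$, apply (14). If $R(t)<C_1n$ and $C_2$ is large enough, then (6) forces $n\le C\epsilon(t)$, and (13) applies.

*Step 3.* For a state $q$ with $|q^+|=n$, let $\tau(q)=C_2(n+1)$. By (15),

$$
\mathbb E_q\Phi(Q(\tau(q)))-\Phi(q)\le-n+C\sqrt{n+1}.
$$

The right side is at most $-c\tau(q)$ once $n$ exceeds some $n_0$. If $n\le n_0$, the reset path has bounded length, whatever the deficits are, and so $\mathbb E_qR_0(1)\ge c$. In both cases,

$$
\mathbb E_q\Phi(Q(\tau(q)))-\Phi(q)\le-c\tau(q)+C\,\mathbb E_qR_0(1).
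$$

Divide time into consecutive intervals, each of length $\tau$ evaluated at its initial state. Sum the last inequality over the intervals that begin before time $t-1$. There are at most $t$ of them, they cover $[0,t-1]$, and their first units of time are disjoint subsets of $[0,t]$. Since $\Phi\ge0$, we obtain

$$
c(t-1)\le\Phi(q)+C\,\mathbb E_qR_0(t).\tag{16}
$$

*Step 4.* Put $\Psi=\Phi+C_1|z|$ and $t=t(q)=C_3(\Psi(q)+1)$. By (16), there is a constant $c_1\in(0,1)$ such that, for a sufficiently large $C_3\ge C_2$,

$$
\mathbb E_qR_0(t)\ge2c_1t\qquad\text{and}\qquad c_1t\ge|z(0)|.
$$

Since $R_0(t)\le t$, the event $R_0(t)\ge|z(0)|$ has probability at least $c_1$. Inequality (8) then gives

$$
\mathbb E_q|z(t)|\le(1-c_1)|z(0)|+C\sqrt t .
$$

Together with (15), this yields

$$
\mathbb E_q\Psi(Q(t))\le(2-c_1)C_1|z(0)|+C\sqrt t\le(1-c_1/2)\Psi(q)+C\sqrt t .
$$

The sublevel sets of $\Psi$ are finite, because $Q_i^-\le Q_i^++z_i$. Foster's criterion therefore applies. ■

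#### 2) The non-halting case

**Theorem 7.** If $\mathcal U$ does not halt on $\omega$, the queues of Section III-C are divergent.

*Proof:* Start with $\lfloor n\zeta\rfloor$ jobs in the plus queues of bank 0 and with all other queues empty. By Lemma 3 and Markov's inequality,

$$
\mathbb P\big(\epsilon(t)>(n+t)^{2/3}\text{ for some }t\big)
\le\sum_{k\ge0}\mathbb P\big(\epsilon(2^{k+1}n)>(2^kn)^{2/3}\big)\le Cn^{-1/3}.
$$

We take $n$ large and work on the complementary event.

Put $r(t)=n+R(t)$. Since $W(0)=z(0)=0$, inequalities (6) and (10) give

$$
n+t\le Cr(t),\qquad e(t)\le Cr(t)^{2/3}\le Cn^{-1/3}r(t).\tag{17}
$$

Apply Lemma 5 with $j=0$ and $t_0=0$. By (11) and (17), $r$ is bounded during each transfer, so every $t_\nu$ is finite. Writing $r_\nu=r(t_\nu)$, we have

$$
r_{\nu+1}\le(1+Cn^{-1/3})(r_\nu+|\xi_\nu|),\qquad
|\xi_{\nu+1}|\le C|\xi_\nu|+Cn^{-1/3}r_{\nu+1}.
$$

Group the transfers into rounds of $D$, and put $\xi^l=\xi_{lD}$. For large $n$, these two inequalities and (12) give

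$$
r_{(l+1)D}\le2r_{lD}+C|\xi^l|,\qquad
|\xi^{l+1}-G(\xi^l)|\le C\,r_{(l+1)D}^{2/3}.\tag{18}
$$

Suppose that $|\xi^k|\le2(h+5)n\Lambda^k$ for all $k\le l$. Since $r_0=n$ and $\Lambda\ge8$, it follows from (18) that

$$
r_{(k+1)D}\le Cn\Lambda^k,\qquad |\xi^{k+1}-G(\xi^k)|\le C_0(n\Lambda^k)^{2/3}\qquad(k\le l),
$$

with $C_0$ independent of $l$ and $n$. Part 2 of Lemma 2 then gives both of its bounds for $\xi^{l+1}$. By induction, these estimates hold for all $l$. In particular $|\xi^l|\ge n\Lambda^l/2$, and hence $t_\nu\to\infty$.

Finally, let $t\in[t_{lD},t_{(l+1)D}]$. Apply Lemma 4 from time $t$ to the end of the current transfer, and apply (12) to the rest of the round. This gives

$$
|\xi^{l+1}|\le C\big(|x(t)|+(n\Lambda^l)^{2/3}\big).
$$

So $|x(t)|\ge cn\Lambda^l$ for large $n$. By (17) we have $t\le Cn\Lambda^l$, and therefore $|Q(t)|\ge ct$. ■

#### 3) Undecidability

**Theorem 8.** There is an integer $K$ for which no algorithm decides, from the nonnegative rational service rates, whether $K$ coupled queues are stable. This holds even under the promise that they are either stable or divergent.

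*Proof:* Take $K=2d$, which does not depend on $\omega$. The rates of Section III-C are computable from $\omega$. By Theorems 6 and 7, such an algorithm would decide whether $\mathcal U$ halts on $\omega$. ■

**Remark 2.** The proof never computes the fraction of time spent in ready states. All registers are driven by the same random clock $R$, so this fraction affects the speed of a transfer but not its result.

## IV. Extensions to Random Access Networks and Random Walks

### A. Selection of Beliefs in Ad-hoc Networks

We now show that saturated nodes following (1) can generate the service rule of Section III.

**Theorem 9.** There is a random access network in which the directed interference graph, the action sets, the buffered nodes and the traffic parameters are fixed. Some belief slopes are fixed, and the others are free to range over the rationals in $[1,2]$. The network has the following properties.

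1. It is well posed for every choice of the free slopes.
2. No algorithm decides from the free slopes whether its flow-level queues are stable. This holds even under the promise that they are either stable or divergent.

*Proof:* Take $2d$ buffered nodes, each with $P_k=[1/2,1]$ and $a_k=2$. Let the mean file size be $\sigma=1/(16d+4)$. Add saturated nodes, with action set $[0,1]$, according to the following table. There are three of them for each $k\in\mathcal B$, and one for each pair $(k,S')$ with $k\in S'\subseteq\mathcal B$.

| Node | Interfering nodes | Slope |
|---|---|---|
| $k'$ | $k$ | $1$ |
| $\mathrm{on}_k$ | $k'$ | $1/2$ |
| $\mathrm{off}_k$ | $\mathrm{on}_k$ | $1$ |
| $(k,S')$ | $\mathrm{off}_i$ for $i\in S'$, and $\mathrm{on}_i$ for $i\in\mathcal B\setminus S'$ | $a_{k,S'}\in[1,2]$ |

The interfering nodes of buffered node $k$ are all the nodes $(k,S')$.

Let $S$ be the set of active buffered nodes. Since $s_k\le1$, equation (2) gives $p_k=\tfrac12\mathbf 1_{\{k\in S\}}$. Going down the table, it then gives

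$$
p_{k'}=1-\tfrac12\mathbf 1_{\{k\in S\}},\qquad
p_{\mathrm{on}_k}=\mathbf 1_{\{k\in S\}},\qquad
p_{\mathrm{off}_k}=\mathbf 1_{\{k\notin S\}},\qquad
p_{(k,S')}=\frac{\mathbf 1_{\{S'=S\}}}{a_{k,S'}} .
$$

The CE is therefore unique.

Under (1), the quantity $p_k-1/2$ of an active buffered node is at least halved at each stage, whatever the other nodes do. For a saturated node, (1) is a contraction with factor $1/2$ in its own probability. Its other inputs come from buffered nodes or from earlier rows of the table. Convergence follows row by row, which proves part 1.

At the CE, node $k\in S$ completes files at rate

$$
\frac{u_k}{\sigma}=(8d+2)\Big(1-\frac1{a_{k,S}}\Big).
$$

Any rational rate $\mu_k(S)\in[0,4d+1]$ is obtained by choosing

$$
a_{k,S}=\frac{8d+2}{8d+2-\mu_k(S)}\in[1,2].
$$

Part 2 now follows from Theorems 6 and 7. ■

**Remark 3.** In particular, the stabilizing slopes of this network cannot be described by finitely many polynomial inequalities with rational coefficients. Nor can a sound family of mechanically checkable instability certificates cover all divergent instances, since enumerating the certificates would enumerate the inputs on which $\mathcal U$ does not halt.

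**Remark 4.** The network is large, and we do not claim that its interference graph arises from a placement of nodes in the plane. Its buffered nodes operate at their minimum transmission probability, which keeps them audible when they are blocked. Convergence follows from the structure of the network rather than from the sufficient conditions of [1].

### B. Random Walks with Positive Transition Rates

Some service rates in Section III-C are zero. This can be avoided if the upward rates may also depend on which coordinates are zero.

**Theorem 10.** There is a dimension $K$ for which positive recurrence is undecidable among continuous-time random walks on $\mathbb Z_+^K$ with the following properties:

1. Each step changes one coordinate by one.
2. The rates are rational and depend only on the set of zero coordinates.
3. Every such step that stays in the orthant has rate at least 1.

This holds even under the promise that the walk is either stable or divergent.

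*Proof:* In the chain of Section III-C, add 1 to both the upward and the downward rate of every positive coordinate. The drift of $y$ is unchanged, the rates remain bounded, and no rate decreases. Each $W_i$ still increases at rate at most 2 and, while positive, decreases at rate at least $4d$. These are the only properties of the rates used in Sections III-C to III-E. Theorems 6 and 7 therefore hold for the modified chain. ■

## V. Conclusion

We have shown that the stability of coupled queues is undecidable, even with a fixed number of queues, independent Poisson arrivals, and exponential services whose nonnegative rates depend only on which queues are empty. Noise does not prevent computation, because a growing backlog supplies increasing precision. As a consequence, no algorithm identifies the stabilizing beliefs in the flow-level model of conjecture-based random access with directed interference and a mixture of saturated and buffered nodes, even when learning converges globally for every active set.

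The construction relies on exact equalities among the rates, so it does not rule out stability tests that succeed for almost all parameters. It also leaves open the cases of symmetric interference, of networks without saturated nodes, and of coupled queues with constant arrival rates and strictly positive service rates.
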